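# Learning Decision Trees with Smoothed Thresholds in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of decision trees over $[0,1)^n$ from random examples. The best worst-case algorithms take quasi-polynomial time. Existing smoothed analyses perturb the input distribution, and give polynomials whose degree grows as the perturbation shrinks. Following Cohen-Addad and Kanade (2016), we perturb the locations of the discontinuities instead. An adversary chooses the shape of the tree, its features and its leaf values, but each threshold is drawn from a density bounded by $\sigma$. We show that such trees can be learned in time polynomial in all parameters, including $\sigma$. The output is a tree of at most twice the size. The result covers classification trees of any depth, with random label noise, under any unknown input density whose logarithm is $O(1)$-Lipschitz. Under product distributions it extends to regression trees and to sums of trees.

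## 1 Introduction

This paper is about the computational cost of learning a decision tree from random examples. Ehrenfeucht and Haussler (1989) learn trees of size $s$ on $n$ Boolean features in time $n^{O(\log s)}$. No polynomial-time algorithm is known, even under the uniform distribution. Yet trees are fitted to data routinely, and one would like to know whether the hard instances are fragile. In the terms of Spielman and Teng (2004): does the problem have *polynomial smoothed complexity*, meaning a running time polynomial in both the size of the instance and the inverse magnitude of a random perturbation?

Concretely, we consider trees on real features, whose nodes ask whether $x_i\ge\theta$. The standard hard instance is the parity of $k$ such tests, with every threshold at $1/2$. Its marginal on any $k-1$ features is flat. Each node at the bottom of the tree does create a jump in the marginal of its own feature. However, all of these jumps occur at the same place, and they cancel.

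A tree is a piecewise constant function, and for such functions Cohen-Addad and Kanade (2016) proposed a form of smoothing in their work on online optimization. The values are left to the adversary, and only the positions of the discontinuities are randomized. With high probability, any two discontinuities are then an inverse-polynomial distance apart. They use this gap to ensure that the best interval is not too short.

We use the same gap to rule out cancellation. Once the thresholds are separated, a thin slab around one of them contains the discontinuity of a single node. Such a slab receives enough random examples for us to examine that node in isolation.

Two difficulties remain. First, the jump of a node high in the tree can be positive in some places and negative in others, so it can still average to zero. We prove that it is then exposed by a statistic that involves two thresholds. Second, recovering a deep tree level by level could multiply the errors at every level. We avoid this by locating all the discontinuities first, and then finding a tree that cuts through none of them.

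### 1.1 Our Results

Suppose the logarithm of the input density is $\lambda$-Lipschitz in the $\ell_1$ norm. We learn every smoothed classification tree with $s$ internal nodes to error $\epsilon$, with probability $1-\beta$, in time
$$\mathrm{poly}\big(n,\ (s+1)^{1+\lambda},\ \sigma,\ 1/\epsilon,\ 1/\beta\big)$$
(Corollary 3.3). The algorithm uses only random examples and does not know the density. It tolerates random classification noise, and it outputs a tree with at most $2s$ leaves. The degree of the polynomial does not depend on $\sigma$, so a perturbation of size $n^{-100}$ is enough. To our knowledge, this is the first algorithm for learning decision trees from random examples that has polynomial smoothed complexity in this sense.

Under product distributions the leaves may take arbitrary real values. We also learn *sums* of trees, the form of model used by regression forests and gradient boosting (Theorem 4.1). The output is a sum of trees with at most twice as many internal nodes in total.

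Finally, we show that three natural strengthenings would solve the worst-case problems (Proposition 3.1). They are a subexponential dependence on $\lambda$, tolerance of adversarial label noise, and an extension from trees to unions of boxes.

### 1.2 Related Work

The closest results are those of Kalai and Teng (2008) and Kalai, Samorodnitsky and Teng (2009). They learn trees, and in the second paper DNFs, under product distributions on $\{0,1\}^n$ whose biases are perturbed by a constant $c$. Their hypotheses are not trees, and the degree of their polynomial depends on $c$. Kalai and Teng remark that perturbations of order $n^{-1/2}$ are likely to leave the problem as hard as before. They also ask for results beyond product distributions. Chandrasekaran and Klivans (2025) obtain such a result for $k$-juntas under Markov random fields with a perturbed external field, at a cost that includes $c^{-k}$.

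A biased bit is a uniform feature compared with a threshold. So the model of Kalai and Teng perturbs one threshold per *feature*, whereas ours perturbs one per *node*. Neither model contains the other.

Brutzkus, Daniely and Malach (2020) showed that ID3 learns juntas under smoothed product distributions. Blanc, Lange, Qiao and Tan (2021) showed that this fails for general trees. Tan, Klusowski and Balasubramanian (2024) give further lower bounds for greedy trees and their ensembles. Jackson and Servedio (2005) learn *random* trees of logarithmic depth.

With membership queries, proper learning is possible in almost polynomial time under the uniform distribution (Blanc et al., 2022), and is NP-hard in general (Koch, Strassle and Tan, 2023). Vardi (2026) rules out polynomial-time PAC learning of trees under a subexponential LWE assumption. For neural networks, Daniely, Srebro and Vardi (2023) found that perturbing the parameters of the target does not remove cryptographic hardness. Trees turn out to behave differently.

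Several of our tools are borrowed.

- The separation of smoothed discontinuities is from Cohen-Addad and Kanade (2016), who credit a form of it to Gupta and Roughgarden (2016).
- Detecting a jump by subtracting adjacent local averages is classical (Müller, 1992).
- Low-order influences have been used to reconstruct read-once formulas and read-$k$ trees (Schapire, 1994; Hancock, 1993). Those methods need independent bits, while two of our tests on the same feature may be almost identical.
- Cuts that split no object are the "free cuts" of binary space partitions (Paterson and Yao, 1990).
- Our input densities are the continuous analogue of the locally smooth distributions of Awasthi, Feldman and Kanade (2013), who use membership queries.

### 1.3 Discussion

We answer the smoothed question for perturbations of the thresholds, which are the natural continuous parameters of a tree. The worst-case problem on the Boolean cube remains open. Our polynomials have large degree, and we have not tried to optimize them.

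Two questions are left. Our dependence on $\lambda$ is $(s+1)^{O(\lambda)}$, while Proposition 3.1 only gives evidence that $e^{\Omega(\lambda)}$ is needed. Also, we do not know whether real-valued trees, or sums of trees, can be learned in this way under dependent features.

## 2 Setting

Examples $(x,y)\in[0,1)^n\times[0,1]$ are independent and satisfy $\mathbb E[y\mid x]=f(x)$. The point $x$ has a positive density $p$ with
$$|\ln p(x)-\ln p(x')|\le\lambda\|x-x'\|_1 .\tag{1}$$
We write $\Lambda=e^\lambda$. The case $\lambda=0$ is the uniform distribution. We assume $n\ge3$, since dummy features can be appended.

The target $f$ is chosen by a *smoothed adversary*:

1. The adversary picks a binary tree with at most $s$ internal nodes, a feature $i(v)$ for each internal node $v$, and a value in $[0,1]$ for each leaf.
2. For each internal node $v$, the adversary picks a distribution on $(0,1)$ with density at most $\sigma$.
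3. The thresholds $\theta_v$ are drawn independently from these distributions.
4. At node $v$, a point goes right if $x_{i(v)}\ge\theta_v$ and left otherwise. The value of the leaf it reaches is $f(x)$.

The learner knows $s$, $\sigma$ and $\lambda$, and seeks $h$ with $\mathbb E(h(x)-f(x))^2\le\epsilon$, where $\epsilon\in(0,1)$. A tree is *two-valued* if its leaves take at most two values. This includes a Boolean tree whose labels are flipped with probability $\eta$, for which $f\in\{\eta,1-\eta\}$.

A tree is *$\Delta$-separated* if its thresholds lie in $[\Delta,1-\Delta]$ and any two nodes on the same feature have thresholds at least $\Delta$ apart. The following observation, essentially that of Cohen-Addad and Kanade, is our only use of the perturbation.

**Observation 2.1.** *The tree is $\Delta$-separated with probability at least $1-s(s+1)\sigma\Delta$.*

*Proof.* Two given thresholds are within $\Delta$ of each other with probability at most $2\sigma\Delta$. The same bound holds for a given threshold being within $\Delta$ of $\{0,1\}$. Take a union bound. ∎

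**Observation 2.2.** *If $k$ coordinates are fixed at any values, the integral of $p$ over the other coordinates is at most $\Lambda^k$.*

*Proof.* Changing $k$ coordinates changes $p$ by a factor of at most $\Lambda^k$. Average over their values. ∎

From now on the tree is $\Delta$-separated. Let $B_v$ be the box of points that reach $v$. Let $f_v^-$ and $f_v^+$ be the functions computed by its left and right subtrees. For a piecewise constant function $F$, let $\partial_vF$ be its jump across the hyperplane $x_{i(v)}=\theta_v$ (right limit minus left limit), viewed as a function of the other coordinates.

The *facet* of $v$ is the box $\Phi_v=B_v\cap\{x_{i(v)}=\theta_v\}$. No other node uses this hyperplane, so
$$g_v:=\partial_vf=\mathbf 1_{\Phi_v}\,(f_v^+-f_v^-).\tag{2}$$
Integrals over a hyperplane, or over an intersection of hyperplanes, are taken with respect to Lebesgue measure on the free coordinates.

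## 3 Single Trees

Section 3.1 explains why the model is not more general. Section 3.2 gives the algorithm and its guarantee, and Section 3.3 proves the lemmas behind it.

### 3.1 Lower Bounds for Stronger Adversaries

Call a class of functions on $\{0,1\}^n$ *easy* if it can be learned from uniform random examples, with constant confidence, in time $\mathrm{poly}(n,s,1/\epsilon)$. Neither size-$s$ trees nor $s$-term DNFs are known to be easy.

**Proposition 3.1.**

*(a) Suppose smoothed Boolean trees with $\sigma=2$ can be learned for every $\lambda$ in time $q(n,s,1/\epsilon)\,e^{\lambda/8}$, where $q$ is a polynomial. Then size-$s$ trees are easy.*

*(b) Suppose that for $p\equiv1$, smoothed Boolean trees can be learned to error $O(\epsilon)$ in time $\mathrm{poly}(n,s,\sigma,1/\epsilon)$, even when the labels are corrupted on an arbitrary set of volume $\epsilon$. Then size-$s$ trees are easy.*

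*(c) Suppose that for $p\equiv1$, unions of $s$ boxes with independently smoothed thresholds can be learned in time $\mathrm{poly}(n,s,\sigma,1/\epsilon)$. Then $s$-term DNFs are easy.*

*Proof.* Let $f_0$ be the Boolean target, and let $b(x)$ round each coordinate of $x$ at $1/2$. Given an example $(b,f_0(b))$, we draw $x$ from $p$ conditioned on $b(x)=b$. In (a) and (b) we label it $f_0(b)$, and we predict at a new $b$ by applying the hypothesis to such an $x$.

(a) Take $p(x)\propto\exp(\lambda\sum_i|x_i-\frac12|)$, with thresholds uniform on $[\frac14,\frac34]$. A coordinate falls in this interval with probability at most $e^{-\lambda/4}$. So $f(x)\ne f_0(b(x))$ with probability at most $ne^{-\lambda/4}$. Set $e^{\lambda/8}=100nq/\epsilon$. The running time is then polynomial, and all simulated labels are correct with probability at least $0.99$. The prediction error is at most $2\epsilon$.

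(b) Draw the thresholds uniformly from an interval of length $\epsilon/s$ centred at $1/2$. Then $f$ differs from $f_0\circ b$ on a set of volume at most $\epsilon$.

(c) Let $\omega=1/(8n)$. Turn each term of $f_0$ into a box with thresholds uniform on $[\frac12-\omega,\frac12+\omega]$. Add the $n$ boxes $\{z_i^-\le x_i<z_i^+\}$, where $z_i^\pm$ is uniform between $\frac12\pm\omega$ and $\frac12\pm2\omega$. All the densities are at most $8n$.

The union equals $1$ on the added boxes and $f_0(b(x))$ elsewhere. We draw the $z_i^\pm$ ourselves, so we can simulate its examples exactly. Each orthant keeps volume at least $(\frac12-2\omega)^n\ge2^{-n-1}$ outside the added boxes. Predicting at a random point of that part gives error at most $2\epsilon$. ∎

### 3.2 Learning Algorithm for Smoothed Adversaries

Set
$$\kappa=(s+1)^{4+5\lambda},\qquad\rho=\frac{\epsilon}{128ns^2\kappa},\qquad\tau=\frac{\rho^2}{\Lambda\kappa s},\qquad\frac1\delta=\Big\lceil\max\Big\{\frac{10}\Delta,\frac{24\Lambda^3}\tau\Big\}\Big\rceil .$$
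Note that $\tau\le\rho$. The *grid* consists of the multiples of $\delta$ in $[0,1]$. Let $I_a=[a\delta,(a+1)\delta)$. A *slot* is a pair $(i,a)$ of a feature and an integer $1\le a\le1/\delta-2$. Its *filter* is
$$\psi_{i,a}(x)=\delta^{-1}\big(\mathbf 1\{x_i\in I_{a+1}\}-\mathbf 1\{x_i\in I_{a-1}\}\big).$$

The algorithm uses the filters to find, for each node, a flat box that carries nearly all of its jump. We call this box an *obstacle*.

> **Algorithm 1: Learning a tree**
>
> 1. Consider every slot $(i,a)$ and every half-space $H=\{x_j<t\}$ or $H=\{x_j\ge t\}$, with $j\ne i$ and $t$ on the grid. Estimate $\mathbb E[y\,\psi_{i,a}\,\phi]$ to within $\tau/2$, for $\phi=\mathbf 1_H$ and for all $\phi=\psi_{k,c}\mathbf 1_H$ with $k\ne i$. Call $H$ *lit* for the slot if one of these estimates exceeds $\tau$ in absolute value, and *dark* otherwise. The slot is *active* if the whole cube is lit.
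> 2. Group together active slots on the same feature whose indices differ by at most $2$. A half-space is lit for a group if it is lit for one of its slots.
> 3. For each group, say on feature $i$, and each $j\ne i$, let $l_j$ be the least grid point $t$ with $\{x_j<t\}$ lit. Let $r_j$ be the greatest grid point $t$ with $\{x_j\ge t\}$ lit. The group's obstacle is the box whose $j$-th side is $[l_j+2\delta,\,r_j-2\delta]$, and whose $i$-th side is the point $a\delta$ for any one slot $(i,a)$ of the group. Discard it if $l_j+2\delta\ge r_j-2\delta$ for some $j$.
> 4. Build a tree recursively, starting from the cube and all the obstacles. A cell with no obstacles is a leaf. Otherwise, find a grid hyperplane $\{x_j=t\}$ such that
>    - each obstacle of the cell lies in the hyperplane or strictly on one side of it, and
>    - the hyperplane contains an obstacle or has obstacles on both sides.
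>
>    Cut there, drop the obstacles that lie in the hyperplane, and recurse on both sides.
> 5. Label each leaf with the average of $y$ over the points of a fresh sample that reach it (or with $0$ if none does).

For a cell $C$, let $C^\circ$ be obtained by removing $2\delta$ from both ends of every side.

**Theorem 3.2.** *Let $f$ be a $\Delta$-separated tree with at most $s$ internal nodes. Suppose that $f$ is two-valued or that $\lambda=0$. With probability at least $1-\beta$, Algorithm 1 returns a tree $h$ with at most $2s$ leaves such that $\mathbb E(h-f)^2\le\epsilon$. It runs in time $\mathrm{poly}(n,(s+1)^{1+\lambda},1/\Delta,1/\epsilon,\log(1/\beta))$.*

*Proof.* Assume that all the estimates in Step 1 are accurate. By Lemma 3.8 below, Step 4 produces at most $2s$ cells. Moreover, in the interior of each $C^\circ$ the absolute jump of every node integrates to at most $16n\rho$. Lemma 3.4 converts small jumps into small variance, and gives
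$$\min_{c\in[0,1]}\int_{C^\circ}(f-c)^2p\le\kappa s\cdot16n\rho .$$
By Observation 2.2, the set $C\setminus C^\circ$ has probability at most $4n\delta\Lambda$. So labelling each cell with the true mean of $f$ gives squared error at most
$$2s\,(16n\kappa s\rho+4n\delta\Lambda)\le\epsilon/2 .$$

In Step 5, take enough examples to estimate $\Pr(C)$ and $\mathbb E[y\mathbf 1_C]$ to within $\xi=\epsilon/(8s)$ for every cell. Let $c$ be the true mean and $\hat c\in[0,1]$ the empirical mean. Then
$$\Pr(C)(\hat c-c)^2\le\big|\hat c\Pr(C)-\mathbb E[y\mathbf 1_C]\big|\le2\xi .$$
Summing over the cells adds at most $\epsilon/2$ to the error. ∎

**Corollary 3.3.** *Against a smoothed adversary, if $f$ is two-valued or $\lambda=0$, the same guarantee holds in time $\mathrm{poly}(n,(s+1)^{1+\lambda},\sigma,1/\epsilon,1/\beta)$. The probability is over the thresholds and the examples.*

*Proof.* Take $\Delta=\beta/(2s(s+1)\sigma)$ in Observation 2.1, and run Algorithm 1 with confidence parameter $\beta/2$. ∎

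**Running Time.** Step 1 estimates $O(n^3/\delta^3)$ expectations of variables bounded by $\delta^{-2}$. By Hoeffding's inequality, one sample of size $O(\delta^{-4}\tau^{-2}\log(n/(\delta\beta)))$ suffices for all of them. Step 4 makes fewer than $2s$ cuts, each found by trying all $O(n/\delta)$ grid hyperplanes. Since $\Lambda\le(s+1)^{2\lambda}$, every parameter is within the stated bound.

### 3.3 Locating the Discontinuities

The first lemma is the main step. It says that a tree whose *signed* jumps all integrate to nearly zero is nearly constant. The loss is polynomial in the size of the tree, whatever its depth.

**Lemma 3.4.** *Let $C\subseteq[0,1]^m$ be a box with nonempty interior, and let $q>0$ satisfy (1) on $C$. Let $g$ be a tree with values in $[0,1]$ and at most $s$ internal nodes, no two of which use the same hyperplane. For each node $w$ whose hyperplane meets the interior of $C$, put*
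$$J_w=\int_{C\cap\{x_{i(w)}=\theta_w\}}(\partial_wg)\,q ,$$
*and let $S=\sum_w|J_w|$. If $g$ is two-valued or $q$ is constant, then $\min_{c\in[0,1]}\int_C(g-c)^2q\le\kappa S$.*

*Proof.* Intersect every $B_v$ with $C$. Remove each node that does not split its box into two parts of positive volume, keeping the subtree that is reached. This changes $g$ only on a null set, and it does not increase $S$.

Fix a node $v$ on feature $j$, and let $\ell\le1$ be the length of the $j$-th side of $B_v$. For $z$ in the interior of that side, define
$$P(z)=\int_{B_v\cap\{x_j=z\}}g\,q .$$
The function $P$ jumps only at the thresholds $\theta_w$ of nodes on feature $j$ in the subtree rooted at $v$, and the jump there is $J_w$. Between these thresholds the cross-section of $g$ is fixed, so $P(z)\le e^{\lambda|z-z'|}P(z')$. Hence for all $z,z'$ in the side,
$$P(z)\le\Lambda\,(P(z')+S).\tag{3}$$
The same holds with $1-g$ in place of $g$.

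*Constant $q$.* Here $P$ is piecewise constant and varies by at most $S$. Let $m_v^\pm$ be the means of $g$ on the two children of $v$, and let $a_v$ be the fraction of the side taken by the left child. Write $q(B_v)=\int_{B_v}q$. The cross-section of $B_v$ has mass $q(B_v)/\ell$, so $q(B_v)\,|m_v^+-m_v^-|\le\ell S\le S$. The usual decomposition of variance along a tree now gives
$$\min_c\int_C(g-c)^2q=\sum_va_v(1-a_v)\,q(B_v)\,(m_v^+-m_v^-)^2\le sS .$$

*Two-valued $g$.* We may assume that the values are $0$ and $1$. Indeed, shrinking the gap between them by a factor $\chi\le1$ multiplies the left side by $\chi^2$ and $S$ by $\chi$. Let
$$P_v^1=\int_{B_v}g\,q,\qquad P_v^0=\int_{B_v}(1-g)\,q,\qquad M_v=\min\{P_v^0,P_v^1\}.$$
Let $L_v$ be the number of leaves in the subtree rooted at $v$, and let $d=3+3\lambda$. We prove by induction that
$$M_v\le2\Lambda S\,L_v^{\,d}.\tag{4}$$
At a leaf, $M_v=0$. At an internal node we may assume $M_v>2\Lambda S$, since otherwise (4) is immediate.

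Let $u$ be the child with fewer leaves and $u'$ its sibling. Put $r=L_u/L_v\le1/2$, and let $a$ be the fraction of the side taken by $u$. In (3), average one of $z,z'$ over the whole side and the other over the part belonging to $u$. Doing this in both ways gives, for $e\in\{0,1\}$,
$$a\,(P_v^e/\Lambda-S)\le P_u^e\le a\Lambda\,(P_v^e+S).$$
Since $P_v^e>2\Lambda S$, it follows that
$$\frac a{2\Lambda}P_v^e\le P_u^e\le2a\Lambda P_v^e .$$
There are two cases.

- Suppose $a\ge2\Lambda r^d$. The lower bound gives $M_v\le r^{-d}M_u$. Now (4) for $u$ implies (4) for $v$.
- Suppose $a<2\Lambda r^d$. Since $2^{d-1}\ge4\Lambda^2$, we have $2a\Lambda<4\Lambda^2r^d\le r$. The upper bound then gives $P_{u'}^e\ge(1-r)P_v^e$ for both values of $e$. Therefore $M_v\le M_{u'}/(1-r)\le2\Lambda S(1-r)^{d-1}L_v^d$, which implies (4).

At the root, taking $c\in\{0,1\}$ gives $\min_c\int_C(g-c)^2q\le2\Lambda(s+1)^dS\le\kappa S$. ∎

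Next we determine what the filters measure. The *window* of the slot $(i,a)$ is $I_{a-1}\cup I_a\cup I_{a+1}$. A node $v$ is *near* this slot if $i(v)=i$ and $\theta_v$ lies in the window. The slot is the *home* of $v$ if moreover $\theta_v\in I_a$. As $\Delta\ge10\delta$, every node has a home, and at most one node is near any slot.

**Lemma 3.5.** *Let $q>0$ satisfy (1) on $[0,1]$, and let $\psi$ be the filter of a slot, viewed as a function of one variable. Let $F:[0,1)\to[-1,1]$ be constant on the window, except for a jump $D$ (possibly zero) at a point $\theta$ of the window. Then*
$$\Big|\int F\psi q-\alpha D\,q(\theta)\Big|\le6\lambda\Lambda\delta\int_0^1q ,$$
*where $\alpha=\int_\theta^1\psi\in[0,1]$. If $\theta$ lies in the middle interval of the window, then $\alpha=1$.*

*Proof.* The function $q$ is Lipschitz with constant $\lambda\max q\le\lambda\Lambda\int q$. So on the window it differs from $q(\theta)$ by at most $3\delta\lambda\Lambda\int q$. Also $\int|\psi|=2$. Finally, $\int\psi=0$ implies $\int F\psi=\alpha D$. ∎

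For a function $\phi$ that does not depend on $x_{i(v)}$, write
$$G_v(\phi)=\int_{\{x_{i(v)}=\theta_v\}}g_v\,\phi\,p .$$
Every $\phi$ used in Step 1 satisfies $\mathbb E|\phi|\le2\Lambda$. Apply Lemma 3.5 along $x_i$ and integrate over the other coordinates. The resulting error is at most $12\Lambda^3\delta\le\tau/2$. So each estimate in Step 1 is within $\tau$ of $\alpha G_v(\phi)$, where $v$ is the node near the slot. If there is no such node, the estimate is within $\tau$ of $0$. This has two consequences.

- **(S)** If $H$ is lit for a slot, then some node $v$ is near that slot and $\Phi_v\cap H\ne\emptyset$.
- **(C)** If $H$ is dark for the home of $v$, then $|G_v(\phi)|\le2\tau$ for every $\phi$ that Step 1 uses with $H$.

Statement (C) concerns signed integrals. We now strengthen it to a bound on the absolute jump.

**Lemma 3.6.** *If $H$ is dark for the home of $v$, then $\int_{\Phi_v\cap H}|g_v|\,p\le7\rho$.*

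*Proof.* Let $i=i(v)$, and let $j$ be the feature that defines $H$. Let $H'\subseteq H$ be obtained by moving the boundary of $H$ inwards by $2\delta$, and put $C=\Phi_v\cap H'$. The strip $H\setminus H'$ contributes at most $2\delta\Lambda^2$ to the integral. So we may assume that $C$ has nonempty interior within the hyperplane $x_i=\theta_v$.

On this hyperplane, $f_v^+$ and $f_v^-$ are trees in the other $n-1$ features. Let $S^\pm$ be their total jumps on $C$, in the sense of Lemma 3.4. Compare each tree with its mean on $C$, and note that $C$ has mass at most $\Lambda$. Cauchy–Schwarz and Lemma 3.4 give
$$\int_C|f_v^+-f_v^-|\,p\le\sqrt{\Lambda\kappa S^+}+\sqrt{\Lambda\kappa S^-}+\Big|\int_C(f_v^+-f_v^-)\,p\Big|.\tag{5}$$
By (C) with $\phi=\mathbf 1_H$, the last term is at most $2\tau+2\delta\Lambda^2$.

Let $w$ be a node of $f_v^\pm$ that contributes to $S^\pm$, and let $(k,c)$ be its home. By separation, neither $\mathbf 1_{\Phi_v}$ nor the other subtree jumps at the hyperplane of $w$. Hence $\partial_wg_v=\pm\mathbf 1_{\Phi_v}\partial_wf_v^\pm$, and
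$$\pm J_w=\int_{\{x_i=\theta_v,\ x_k=\theta_w\}}(\partial_wg_v)\,\mathbf 1_{H'}\,p .$$
We compare this with $G_v(\psi_{k,c}\mathbf 1_H)$.

- If $k=j$, the whole window of $(k,c)$ lies in $H$, because $\theta_w$ lies in $H'$. Both indicators can then be dropped.
- If $k\ne j$, replacing $H'$ by $H$ changes the last integral by at most $2\delta\Lambda^3\le\tau/12$.

In both cases, applying Lemma 3.5 to $g_v$ along $x_k$ costs at most $6\Lambda^3\delta\le\tau/4$. So (C) gives $|J_w|\le3\tau$, and $S^\pm\le3s\tau$. Since $\Lambda\kappa s\tau=\rho^2$, the integral in the statement is at most $2\sqrt3\,\rho+2\tau+4\delta\Lambda^2\le7\rho$. ∎

By (S), every active slot has a node near it. Two slots near the same node have indices that differ by at most $2$. Two slots near different nodes on the same feature have indices that differ by at least $8$. So the groups of Step 2 are well defined, and they belong to distinct nodes.

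Write $O_v$ for the obstacle of $v$, and $t_v$ for its coordinate in feature $i(v)$. Then $|t_v-\theta_v|<2\delta$. Let $K_v$ be the copy of $O_v$ translated into the hyperplane $x_{i(v)}=\theta_v$. If $v$ has no obstacle, put $K_v=\emptyset$.

**Lemma 3.7.**

*(i) If $u$ is a proper ancestor of a node $v$ that has an obstacle, then $O_v$ lies on the same side of the hyperplane of $u$ as $B_v$, at distance more than $2\delta$ from it.*

*(ii) For every node $v$, $\int_{\Phi_v\setminus K_v}|g_v|\,p\le16n\rho$.*

*Proof.* (i) Suppose that $v$ is in the right subtree of $u$; the other case is symmetric. Let $j=i(u)$, so that $\Phi_v\subseteq\{x_j\ge\theta_u\}$. If $j\ne i(v)$, then $\{x_j<l_j\}$ is lit, and (S) gives $l_j>\theta_u$. The $j$-th side of $O_v$ starts at $l_j+2\delta$. If $j=i(v)$, then (S) gives $\Phi_v\ne\emptyset$. Hence $\theta_v\ge\theta_u+10\delta$, and $t_v>\theta_u+8\delta$.

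(ii) If the home of $v$ is not active, apply Lemma 3.6 to the whole cube. Otherwise the home belongs to the group of $v$. Then $\{x_j<l_j-\delta\}$ and $\{x_j\ge r_j+\delta\}$ are dark for it, for every $j\ne i(v)$. Up to a null set, $\Phi_v\setminus K_v$ is covered by these half-spaces and the strips of width $3\delta$ next to them. This remains true if the obstacle was discarded. Lemma 3.6 bounds the total by $2n(7\rho+3\delta\Lambda^2)\le16n\rho$. ∎

**Lemma 3.8.** *Run Step 4 on a family of $m$ obstacles that belong to nodes of one tree. It always finds a cut, and it produces at most $\max\{1,2m\}$ cells. Let $C$ be one of these cells, and let $v$ be a node that has its obstacle in the family or has no obstacle. If the hyperplane of $v$ meets the interior of $C^\circ$, then*
$$\int_{C^\circ\cap\{x_{i(v)}=\theta_v\}}|g_v|\,p\le16n\rho .$$

*Proof.* Given a nonempty subfamily, let $u$ be the lowest common ancestor of its nodes. If $O_u$ is in the subfamily, cut at $x_{i(u)}=t_u$. Otherwise both subtrees of $u$ contribute obstacles, and we cut at the grid point nearest to $\theta_u$. In both cases Lemma 3.7(i) shows that the cut is admissible.

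Any admissible cut either drops an obstacle or splits the subfamily into two nonempty parts. By induction, $m\ge1$ obstacles lead to at most $2m-1$ cuts, whichever admissible cuts are chosen.

The obstacles passed to a cell lie in its interior, and the other obstacles of the family avoid its interior. So no obstacle of the family meets the interior of a final cell $C$. Suppose $K_v$ met $C^\circ$. Since $|t_v-\theta_v|<2\delta$, the obstacle $O_v$ would then meet the interior of $C$. Thus $K_v$ avoids $C^\circ$, and Lemma 3.7(ii) applies. ∎

## 4 Sums of Trees

Now let $p\equiv1$, and let $f$ be a sum of trees with nonnegative leaves. We assume that $f$ takes values in $[0,1]$, which can be arranged for any bounded model by shifting and rescaling. The trees have at most $s$ internal nodes in total. Separation refers to all of these nodes together, so Observation 2.1 still applies.

Formula (2) remains valid, with the facet and the subtrees taken in the tree that contains $v$. Therefore Lemmas 3.6–3.8 hold with the same proofs. The new difficulty is that obstacles from different trees may cross, so that Step 4 has no admissible cut. We first sort the obstacles into classes, each contained in a single tree. A true tree may be split among several classes, and we show that this does no harm.

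> **Algorithm 2: Learning a sum of trees**
>
> 1. Run Steps 1–3 of Algorithm 1 with $\lambda=0$.
> 2. For each pair of filters $\psi,\psi'$ on different features, estimate $\mathbb E[y\psi\psi']$ to within $\tau/2$. Do the same for $\mathbb E[y\psi\psi'\psi'']$, for every filter $\psi''$ on a third feature. *Link* the slots of $\psi$ and $\psi'$ if one of these estimates exceeds $\tau$ in absolute value.
> 3. Call a slot *marked* if it is active or linked. Merge marked slots on the same feature whose indices differ by at most $2$. The *classes* are the connected components of the resulting graph of links.
> 4. Run Step 4 of Algorithm 1 separately on the obstacles of each class.
> 5. On a fresh sample, fit a linear combination of the constant $1$ and the indicators of all the cells by least squares, with coefficients in $[-s-1,s+1]$.

**Theorem 4.1.** *Let $p\equiv1$, and let $f$ be a $\Delta$-separated sum of trees with at most $s$ internal nodes in total. With probability at least $1-\beta$, Algorithm 2 returns a sum of trees $h$ with fewer than $2s$ internal nodes in total, such that $\mathbb E(h-f)^2\le\epsilon$. It runs in time $\mathrm{poly}(n,s,1/\Delta,1/\epsilon,\log(1/\beta))$. Against a smoothed adversary, the time is $\mathrm{poly}(n,s,\sigma,1/\epsilon,1/\beta)$.*

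*Proof.* Assume that all the estimates are accurate.

*Links.* For nodes $v,w$ on different features, let $g_{vw}=\partial_v\partial_wf$. By (2), this vanishes unless one of the two nodes is an ancestor of the other. If $v$ is an ancestor of $w$, then
$$g_{vw}=\pm\mathbf 1_C\,(f_w^+-f_w^-)$$
for a box $C$ in the intersection of the two hyperplanes.

Lemma 3.5 has no error when $\lambda=0$. So for $\phi=1$ or $\phi=\psi''$,
$$\mathbb E[y\psi\psi'\phi]=\alpha\alpha'\int g_{vw}\,\phi ,$$
where $v,w$ are the nodes near the two slots. The expectation is zero if either node is missing. Thus linked slots are near nodes of the same tree.

We can therefore regard the classes as disjoint sets of nodes, each contained in one tree. For the analysis, make each remaining node a class of its own.

If $v$ and $w$ lie in different classes, their homes are not linked. Then $|\int g_{vw}|\le2\tau$. Taking $\psi''$ to be the filter at the home of a descendant of $w$ shows that each signed jump of $f_w^\pm$ on $C$ is also at most $2\tau$ in absolute value. The argument that gave (5) yields
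$$\|g_{vw}\|_1\le2\sqrt{2\kappa s\tau}+2\tau\le7\rho .\tag{6}$$

*Decomposition.* Let $A_i$ denote averaging over the coordinates $i+1,\dots,n$. Let $e_v$ be $\mathbf 1\{x_{i(v)}\ge\theta_v\}$ minus its mean. Suppose that $F$ is constant on the cells formed by the hyperplanes of all the nodes. As a function of $x_i$, the average $A_iF$ is a step function with jumps $A_i\partial_vF$ and mean $A_{i-1}F$. Summing $A_iF-A_{i-1}F$ over $i$ gives
$$F=\int F+\sum_ve_v\,A_{i(v)}\partial_vF .\tag{7}$$
The same identity holds on any box $B$ in the cube, with averages taken over $B$. Its sides have length at most $1$ and $|e_v|\le1$, so
$$\int_B|F-\mathrm{mean}_BF|\le\sum_v\int_{B\cap\{x_{i(v)}=\theta_v\}}|\partial_vF| ,\tag{8}$$
where the sum is over the hyperplanes that meet the interior of $B$.

For a class $Q$, define $f_Q=\sum_{v\in Q}e_vA_{i(v)}g_v$. Then $f=\int f+\sum_Qf_Q$ by (7), and $|f_Q|\le|Q|$. For a node $w$ on feature $k$,
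$$\partial_wf_Q=\mathbf 1\{w\in Q\}\,A_kg_w+\sum_{v\in Q,\ i(v)>k}e_v\,A_{i(v)}g_{vw}.$$
These expressions sum over $Q$ to $g_w$. Hence $\partial_wf_Q-\mathbf 1\{w\in Q\}g_w$ is a signed sum of at most $s$ terms $e_vA_{i(v)}g_{vw}$, each with $v$ and $w$ in different classes. Averaging does not increase the $L_1$ norm, so (6) gives
$$\big\|\partial_wf_Q-\mathbf 1\{w\in Q\}\,g_w\big\|_1\le7s\rho .\tag{9}$$

*Approximation.* Let $C$ be a cell built for $Q$. If $Q$ has no obstacles, its only cell is the cube. Let $c_{Q,C}$ be the mean of $f_Q$ on $C^\circ$, or $0$ if $C^\circ$ is null. Combining (8), (9) and Lemma 3.8 gives
$$\int_C|f_Q-c_{Q,C}|\le s(16n\rho+7s\rho)+2s\cdot4n\delta\le24ns^2\rho .$$
There are at most $\sum_Q2|Q|\le2s$ cells in all. So the function
$$h^*=\int f+\sum_{Q,C}c_{Q,C}\mathbf 1_C$$
satisfies $\|f-h^*\|_1\le48ns^3\rho$ and $\|f-h^*\|_\infty\le2s$. It follows that $\mathbb E(f-h^*)^2\le96ns^4\rho\le\epsilon/2$. Absorbing the classes without obstacles into the constant term makes $h^*$ feasible in Step 5.

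*Fitting.* Up to an additive constant, the squared error is a convex quadratic in at most $2s+1$ variables, whose $\ell_1$ norm is at most $R=(2s+1)(s+1)$. The quadratic is determined by expectations of $[0,1]$-valued random variables. Estimating each of them to within $\epsilon/(24R^2)$ approximates it uniformly to within $\epsilon/8$. Solving the empirical problem to accuracy $\epsilon/4$ then loses at most $\epsilon/2$ relative to $h^*$.

The statement for a smoothed adversary follows as in Corollary 3.3. ∎

**Running Time.** Step 2 estimates $O(n^3/\delta^3)$ further expectations, of variables bounded by $\delta^{-3}$. Step 5 is a convex quadratic program in $O(s)$ variables. Both take polynomial time.

## 5 Applications

*Noisy classification.* Suppose the labels of a Boolean tree are flipped independently with probability $\eta<1/2$. Round the leaves of $h$ at $1/2$. Wherever the rounded tree is wrong, $|h-f|\ge1/2-\eta$. So its error is at most $\epsilon/(1/2-\eta)^2$, and we obtain a proper learner whose running time is also polynomial in $1/(1-2\eta)$.

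*Dependent features.* For a symmetric matrix $W$, the density $p(x)\propto\exp(b^\top x+x^\top Wx)$ satisfies (1) with $\lambda=\max_i(|b_i|+2\sum_j|W_{ij}|)$. Thus Corollary 3.3 covers continuous graphical models of bounded width, with no bound on the degree. Condition (1) is also preserved by arbitrary mixtures. The algorithm never estimates the density, so the number of mixture components is irrelevant.

*Unknown marginals.* Trees are invariant under increasing transformations of the individual features. Suppose that the features have continuous marginals, and that our assumptions on $p$ and on the thresholds hold after each feature is replaced by its quantile. This gives $\lambda=0$ for every continuous product distribution.

Replace the grid points by empirical quantiles that are accurate to within $\xi$. Each estimated expectation involves at most three features, so it changes by $O(\xi/\delta^3)$. Each cut moves across a set of probability at most $\xi$. Taking $\xi$ polynomially small, Theorems 3.2 and 4.1 hold without knowledge of the marginals.
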